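\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\lmin}{\lambda_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{How Positive is the Neural Tangent Kernel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Neural Tangent Kernel (NTK) of a feedforward network is known to be strictly positive definite for every non-polynomial activation. Training times and widths, however, depend on the size of its smallest eigenvalue. We determine the worst-case size of this eigenvalue on $\delta$-separated data for every activation, every depth and every dimension $d\ge2$, up to constant factors in the eigenvalue and in $\delta$ that depend on none of these. The answer is expressed through the distances from the activation to the polynomials of each degree. In fixed dimension it is of order $\delta$ for ReLU, $\exp(-\Theta(\delta^{-2/3}))$ for $\tanh$, softplus and SiLU, and $\exp(-\Theta(\delta^{-1}))$ for GELU. For activations with a finite order of smoothness we determine every eigenvalue on every bounded data set up to constants, by showing that the NTK with biases is equivalent to a Mat\'ern kernel at every depth.
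\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When a very wide network is trained by gradient descent on the quadratic loss, its residuals evolve by $e^{-t\Theta_X}$, where $\Theta_X$ is the matrix of the Neural Tangent Kernel (NTK) over the training inputs \cite{JGH}. Such a network can therefore memorize arbitrary labels exactly when $\lmin(\Theta_X)>0$. Carvalho, Costa, Mour\~ao and Oliveira \cite{CCMO} settled when this happens: it suffices that the activation is not a polynomial and that the inputs are distinct, or pairwise non-proportional if there are no biases.

Their proof is by contradiction and gives no estimate, whereas the applications need one. The time required to fit the worst labels is of order $1/\lmin(\Theta_X)$, and the widths in convergence theorems such as \cite{Du} are polynomial in that quantity. Positivity alone does not distinguish an activation that memorizes in polynomial time from one that needs exponential time.

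In this paper we estimate the smallest eigenvalue from both sides, in the generality of \cite{CCMO}. Being a polynomial is the only obstruction to positivity, and we show that being close to a polynomial is the only obstruction to a large eigenvalue on separated data. For the non-smooth activations used in practice we go further and identify the whole kernel up to constants. The main tool for the first result is an inequality for Hadamard powers of Gram matrices (Theorem~\ref{thm:had}) that is almost insensitive to the dimension.

\subsection{Feedforward networks and their tangent kernel}

Consider inputs $x\in\R^d$ and the network
\[
f^{(1)}(x)=W^{(0)}x+\beta b^{(0)},\qquad
f^{(\ell+1)}(x)=n_\ell^{-1/2}\,W^{(\ell)}\sigma(f^{(\ell)}(x))+\beta b^{(\ell)},
\]
with $\beta\ge0$ and independent standard Gaussian parameters. Other variances can be absorbed into $x$, $\sigma$ and $\beta$, which changes the quadratic form of the NTK by a bounded factor. Throughout, $\sigma$ is continuous, non-constant and differentiable almost everywhere, and $\sigma,\dot\sigma$ are square integrable for every centered Gaussian measure. If $\beta=0$, inputs are assumed non-zero.

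The infinite width NTK $\Theta^{(L)}$ is given \cite{JGH} by $\Sigma^{(1)}(x,y)=\Theta^{(1)}(x,y)=x\cdot y+\beta^2$ and
\begin{equation}\label{eq:rec}
\begin{gathered}
\Sigma^{(\ell+1)}(x,y)=\E[\sigma(f(x))\sigma(f(y))]+\beta^2,\qquad
\dot\Sigma^{(\ell+1)}(x,y)=\E[\dot\sigma(f(x))\dot\sigma(f(y))],\\
\Theta^{(\ell+1)}=\Theta^{(\ell)}\,\dot\Sigma^{(\ell+1)}+\Sigma^{(\ell+1)},
\end{gathered}
\end{equation}
where $f$ is a centered Gaussian process with covariance $\Sigma^{(\ell)}$. For $X=\{x_1,\dots,x_N\}$ we write $K_X=[K(x_i,x_j)]_{i,j}$. The Hadamard product is denoted by $\odot$, and the positive semi-definite order by $\preceq$.

We now introduce the quantity that measures how far the network is from being polynomial. Let $H_k$ be the orthonormal Hermite polynomials for a standard Gaussian variable $Z$. For $q>0$ expand $\psi(\sqrt q\,z)=\sum_k\gamma_k(\psi,q)H_k(z)$. Then
\[
E_n(\psi,q)=\Big(\sum_{k>n}\gamma_k(\psi,q)^2\Big)^{1/2}
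\]
is the distance, in $L^2(\mathcal N(0,q))$, from $\psi$ to the polynomials of degree at most $n$. Given an input $x$, put $q_\ell=q_\ell(x)=\Sigma^{(\ell)}(x,x)$ and define power series with non-negative coefficients by $S_1(t)=R_1(t)=q_1t$ and
\begin{equation}\label{eq:series}
\begin{gathered}
S_{\ell+1}=\beta^2+\sum_k\gamma_k(\sigma,q_\ell)^2\Big(\frac{S_\ell}{q_\ell}\Big)^k,\qquad
\dot S_{\ell+1}=\sum_k\gamma_k(\dot\sigma,q_\ell)^2\Big(\frac{S_\ell}{q_\ell}\Big)^k,\\
R_{\ell+1}=R_\ell\,\dot S_{\ell+1}+S_{\ell+1}.
\end{gathered}
\end{equation}
Note that $S_\ell(1)=q_\ell$. Writing $R_L(t)=\sum_k\nu_k(x)t^k$, we set
\[
T_x(n)=\sum_{k>n}\nu_k(x).
\]
This function depends on $x$ only through $|x|$, and it does not depend on $d$. With one hidden layer,
\begin{equation}\label{eq:T2}
T_x(n)=E_n(\sigma,q_1)^2+q_1E_{n-1}(\dot\sigma,q_1)^2 .
\end{equation}

\subsection{Main results}

\begin{definition}
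Let $\xi_i=(x_i,\beta)/\sqrt{|x_i|^2+\beta^2}\in\R^{d+1}$ and $G=[\xi_i\cdot\xi_j]_{i,j}$. For $0<\delta\le\pi/2$, the set $X$ is \emph{$\delta$-separated} if $|G_{ij}|\le\cos\delta$ for all $i\ne j$.
\end{definition}

The data sets allowed in \cite{CCMO} are exactly those that are $\delta$-separated for some $\delta>0$. If $\beta>0$ and $|x_i|,|x_j|\le R$, this notion is comparable to Euclidean separation, since
\begin{equation}\label{eq:angle}
\frac{\beta\,|x_i-x_j|}{R^2+\beta^2}\le\sqrt{1-G_{ij}^2}\le\frac{|x_i-x_j|}{\beta}.
\end{equation}
For $p\ge1$ and $0<\delta\le1$ define
\begin{equation}\label{eq:Lambda}
\Lambda_x(p,\delta)=\sup_{1\le a\le1/\delta}\ e^{-(a-1)p}\;T_x\Big(\frac{p}{a\delta^2}\Big),
\end{equation}
which is non-decreasing in $\delta$.

\begin{theorem}[The smallest eigenvalue, for every activation]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every $\sigma$, every $\beta\ge0$ and every $L\ge2$.
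\begin{enumerate}
\item[(i)] Let $X\subset\R^d$ be a $\delta$-separated set of $N\ge2$ points, and let $p$ be an integer with $\min(d,\log N)\le p\le d$. Then, for all $u\in\R^N$,
\[
u^\intercal\Theta^{(L)}_Xu\ \ge\ \frac13\sum_{i=1}^Nu_i^2\;\Lambda_{x_i}\Big(p,\frac{c\,\delta}{\sqrt{\log(5d/p)}}\Big).
\]
\item[(ii)] Let $p$ be an integer with $2\le p\le d$, let $x\ne0$ and $\kappa=|x|/\sqrt{|x|^2+\beta^2}$, and let $\delta\le\kappa/C$. There is a $\delta$-separated set $X$ of at most $(\kappa/\delta)^p$ points, all of norm $|x|$, with
\[
\lmin(\Theta^{(L)}_X)\ \le\ 3\,\Lambda_x(p,C\delta/\kappa).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With $p=d$ the two parts match. Over all $\delta$-separated subsets of a shell $0<r_0\le|x|\le r_1$, the infimum of $\lmin$ lies between $\frac13\inf_x\Lambda_x(d,c'\delta)$ and $3\inf_x\Lambda_x(d,C'\delta)$, where $c'$ is absolute and $C'$ depends only on $\beta/r_0$. If instead $N$ is prescribed and $d$ is large, one uses $p\approx\log N$ in (i) and $p\approx\log N/\log(\kappa/\delta)$ in (ii). Since one may always assume $d\le N$, the lower bound is then free of the dimension. In that regime a logarithmic gap remains between the arguments of $\Lambda$. We close it only in case (a) of Corollary~\ref{cor:table}.
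\end{remark}

\begin{remark}
If $\sigma$ is not a polynomial, neither is $S_L$, so $T_x(n)>0$ for all $n$ and (i) recovers both positivity theorems of \cite{CCMO}. If $\sigma$ is a polynomial of degree $k$, then $T_x(n)>0$ exactly when $n<k^{L-1}$. For $d\ge2$ and small $\delta$, positivity on all $\delta$-separated sets then begins when $k^{L-1}$ reaches the order of $d/\delta$.
\end{remark}

To evaluate \eqref{eq:Lambda} for non-smooth activations we use the following notion.

\begin{definition}\label{def:order}
The activation has \emph{order} $s>0$ if $\sigma=\sigma_0+\sigma_1$, where $\sigma_0$ is smooth with all derivatives of polynomial growth, and $\sigma_1\in H^1(\R)$ has compact support and satisfies
\[
\int_{|\tau|>m}|\widehat{\dot\sigma_1}(\tau)|^2\,d\tau\asymp m^{-2s}\qquad(m\ge1).
\]
\end{definition}

Suppose that $\sigma$ is piecewise smooth, with finitely many break points and derivatives of polynomial growth, and that its first discontinuous derivative is the $j$-th. Integration by parts shows that it has order $j-\frac12$. Thus ReLU, leaky ReLU, SELU, ReLU6, hard $\tanh$ and hard swish have order $\frac12$, while ELU and softsign have order $\frac32$. The definition also allows fractional powers and fractal singular sets.

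Let $\lambda(N,d,\delta)$ be the infimum of $\lmin(\Theta^{(L)}_X)$ over the $\delta$-separated subsets of the unit ball of $\R^d$ with at most $N$ points.

\begin{corollary}[The usual activations]\label{cor:table}
Let $\beta>0$, $L\ge2$ and $d\ge2$. For small $\delta$ and large $N$, with all constants and thresholds depending only on $\sigma,\beta,L$:
\begin{enumerate}
\item[(a)] if $\sigma$ has order $s$, then
\[
\lambda(N,d,\delta)\asymp\Big(\frac{\delta^2}{\min(d,\log N)}\Big)^{s};
\]
\item[(b)] for $\tanh$, the logistic function, $\arctan$, softplus and SiLU,
\[
-\log\lambda(\infty,d,\delta)\asymp\min\big\{(d/\delta)^{2/3},\ \sqrt d/\delta\big\};
\]
\item[(c)] for $\operatorname{erf}$ and GELU,
\[
-\log\lambda(\infty,d,\delta)\asymp d/\delta .
\]
\end{enumerate}
\end{corollary}

Our second result treats each data set individually. Let
\[
\mathcal M(x,y)=\int_{\R^d}e^{i\zeta\cdot(x-y)}(1+|\zeta|^2)^{-s-d/2}\,d\zeta
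\]
be the Mat\'ern kernel of order $s$. For $s=\frac12$ it is a multiple of $e^{-|x-y|}$.

\begin{theorem}[All eigenvalues, on every data set]\label{thm:matern}
Let $\beta>0$ and $L\ge2$, let $\sigma$ have order $s$, and let $B\subset\R^d$ be a closed ball. There are $c,C>0$, depending on $\sigma,\beta,L,B$, such that
\[
c\,\mathcal M_X\preceq\Theta^{(L)}_X\preceq C\,\mathcal M_X\qquad\text{for every finite }X\subset B .
\]
\end{theorem}

In particular, the $j$-th eigenvalues of the two matrices are comparable, uniformly in $j$ and $X$. Moreover, the reproducing kernel Hilbert space of the NTK on $B$ is the Sobolev space $H^{s+d/2}(B)$ at every depth.

The lower bound in Theorem~\ref{thm:main} comes from the following inequality, which does not mention networks.

\begin{theorem}\label{thm:had}
Let $\xi_1,\dots,\xi_N\in\R^D$, $N\ge2$, be unit vectors whose Gram matrix satisfies $|G_{ij}|\le\cos\delta$ for $i\ne j$, where $0<\delta\le\pi/2$. Let $p,a,k$ be positive integers with
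\[
\min(D,\log N)\le p\le D,\qquad k\ge\max\Big(\frac{128\,p}{a\delta^2},\ 4ap\Big).
\]
Then $\lmin(G^{\odot k})\ge\frac13\,(5D/p)^{-2(a-1)p}$.
\end{theorem}

By Mehler's formula \eqref{eq:mehler}, it follows that for a standard Gaussian $\theta\in\R^D$, any such $k$ and any square integrable $\psi_1,\dots,\psi_N$,
\[
\E\Big(\sum_i\psi_i(\theta\cdot\xi_i)\Big)^2\ge\frac13\,(5D/p)^{-2(a-1)p}\sum_iE_k(\psi_i,1)^2 .
\]
This is a stable form of the characterization of polynomials in \cite[Theorem 3]{CCMO}: ridge functions in separated directions can nearly cancel only if each is nearly a polynomial.

\subsection{Related work}

Most earlier quantitative results concern ReLU. For separated points on the sphere and one hidden layer, Oymak and Soltanolkotabi \cite{OS} obtained a lower bound of order $\delta/N^2$. Nguyen, Mondelli and Mont\'ufar \cite{NMM} treated deep networks with random high-dimensional data. Karhadkar, Murray and Mont\'ufar \cite{KMM} gave upper and lower bounds for separated spherical data in any dimension. To our recollection, the order $\delta/\sqrt{\log N}$ for shallow ReLU networks on the sphere appears in a recent preprint of Z.~Song, and we claim no novelty for that instance of Corollary~\ref{cor:table}.

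The closest work on other activations is by Panigrahi, Shetty and Goyal \cite{PSG}, for one hidden layer and spherical data. They proved polynomial lower bounds when a derivative of $\sigma$ jumps, and exponentially small upper bounds for $\tanh$ on low-dimensional data. The general method in this literature combines a Hermite expansion with diagonal dominance \cite{OS,PSG,NMM}. It corresponds to the term $a=1$ in \eqref{eq:Lambda}, and Section~\ref{sec:warm} shows what it misses. The series \eqref{eq:series} go back, for spherical data, to \cite{DFS,MJBM}, and their interpretation as a branching process to \cite{LT}.

The conclusion of Theorem~\ref{thm:matern} is known on the sphere for ReLU \cite{Gei,CX,BB}, and the eigenvalue decay of the ReLU kernel on general domains was found in \cite{LYCL}. Holzm\"uller and Sch\"olpple \cite{HS} covered activations that are smooth away from the origin, again on the sphere, and left singularities at other points open. Off the sphere a non-homogeneous activation no longer gives a dot product kernel, so we use a dyadic decomposition in place of spherical harmonics.

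We borrow two ideas from scattered data interpolation. One is to bound a kernel from below by a diagonally dominant one \cite{NW,NSW}, and the other is to produce small eigenvalues by counting polynomials \cite{Sch}. The estimates there have constants that depend on the dimension, which Theorem~\ref{thm:had} is designed to avoid. Packings in dimension $\log N$ were used for a similar purpose, for Gaussian mixtures, in \cite{RV}.

\subsection{Paper overview}

Section~\ref{sec:warm} looks at one hidden layer and reduces the problem to Hadamard powers. Section~\ref{sec:had} estimates those powers from both sides. Section~\ref{sec:general} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:table}, and Section~\ref{sec:matern} proves Theorem~\ref{thm:matern}.

\section{The size of the NTK I: warm-up with one hidden layer}\label{sec:warm}

Mehler's formula states that, for standard Gaussians $U,V$ with correlation $t$,
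\begin{equation}\label{eq:mehler}
\E\big[\psi(\sqrt q\,U)\,\phi(\sqrt{q'}\,V)\big]=\sum_k\gamma_k(\psi,q)\,\gamma_k(\phi,q')\,t^k .
\end{equation}
Let $L=2$ and let $v_k\in\R^N$ have entries $u_i\gamma_k(\sigma,q_1(x_i))$. Then
\[
u^\intercal\Theta^{(2)}_Xu\ge u^\intercal\Sigma^{(2)}_Xu\ge\sum_kv_k^\intercal G^{\odot k}v_k .
\]
The off-diagonal entries of $G^{\odot k}$ are at most $e^{-k\delta^2/2}$ in absolute value. Hence $G^{\odot k}\succeq\frac12I$ for $k>n:=2\delta^{-2}\log(2N)$, and
\[
\lmin(\Theta^{(2)}_X)\ge\tfrac12\min_iE_n(\sigma,q_1(x_i))^2 .
\]
This is the familiar argument. Ignoring $\log N$, it gives $e^{-C/\delta}$ for $\tanh$ and $e^{-C/\delta^2}$ for GELU. By Corollary~\ref{cor:table}, both exponents are wrong.

To see why, take $N$ equally spaced lines in the plane, so that $\delta=\pi/N$. If $W_k$ is a simple random walk, then $\cos^k\varphi=\E e^{iW_k\varphi}$. The eigenvalues of $G^{\odot k}$ are therefore $N\,\Pp(W_k\equiv j\bmod 2N)$, for $j\equiv k\bmod2$. The matrix becomes invertible at $k=N-1$, long before it is diagonally dominant. In between, its smallest eigenvalue is a large deviation probability, roughly $e^{-C/(k\delta^2)}$. For a smooth activation these intermediate degrees carry so much more weight that they dominate, and the parameter $a$ in \eqref{eq:Lambda} selects the best of them. We need an estimate of this kind for arbitrary points in arbitrary dimension.

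\section{Two estimates for Hadamard powers}\label{sec:had}

We begin with the lower bound. The dimension enters its proof through a packing count and through the next lemma.

\begin{lemma}\label{lem:mono}
Let $G$ be the Gram matrix of unit vectors in $\R^D$, let $u\in\R^N$ and put $g(k)=u^\intercal G^{\odot k}u$. For $k\ge2$,
\[
0\le g(k-2)\le\Big(1+\frac{D-1}{k-1}\Big)g(k).
\]
\end{lemma}

\begin{proof}
Give the polynomials in $z\in\R^D$ the Fischer inner product, for which the monomials are orthogonal and $\|z^\alpha\|^2=\alpha!$. Then $\langle(\xi\cdot z)^k,(\eta\cdot z)^k\rangle=k!\,(\xi\cdot\eta)^k$, and the Laplacian $\Delta$ is adjoint to multiplication by $|z|^2$. Let $b_k$ be the squared norm of $\Delta$ on homogeneous polynomials of degree $k$. For $f$ homogeneous of degree $k-2$,
\[
\big\||z|^2f\big\|^2=\langle f,\Delta(|z|^2f)\rangle=\|\Delta f\|^2+(4k-8+2D)\|f\|^2 .
\]
Thus $b_k\le b_{k-2}+4k-8+2D$. Since $b_0=b_1=0$, induction gives $b_k\le k(k+D-2)$.

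The polynomial $f_k=\sum_iu_i(\xi_i\cdot z)^k$ satisfies $\|f_k\|^2=k!\,g(k)$ and $\Delta f_k=k(k-1)f_{k-2}$. The inequality $\|\Delta f_k\|^2\le k(k+D-2)\|f_k\|^2$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:had}]
We construct a polynomial $P$ such that $[P(G_{ij})]$ is diagonally dominant, using only exponents so close to $k$ that Lemma~\ref{lem:mono} costs little.

Let $h$ be the largest even integer not exceeding $\max(2,k/(2aD))$, and put $\varepsilon=4aph/k$. From $k\ge4ap$ and $p\le D$ we get $aph\le k/2$. From $h\ge k/(4aD)$ we get $\varepsilon\ge p/D$. With $\mathcal C_a$ the Chebyshev polynomial of degree $a$, let
\[
F(y)=\frac{1-\mathcal C_a(1-2y)}{2a^2y},\qquad
P(t)=t^{\,k-(a-1)ph}\;F\Big(\frac{1-t^h}{\varepsilon}\Big)^p .
\]
The polynomial $F$ has degree $a-1$, its roots lie in $(0,1]$, and $F(0)=1$. Hence $P(1)=1$. For $y>0$ we have
\begin{equation}\label{eq:F}
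|F(y)|\le\frac{e^{2ay}}{a^2y},\qquad F(-y)\le(2+4y)^{a-1}.
\end{equation}
The first bound holds because $|\mathcal C_a(1-2y)|\le\max(1,4y)^a\le e^{2ay}$. The second follows from the mean value theorem and $\mathcal C_a'(z)\le a(2z)^{a-1}$ for $z\ge1$.

\emph{Decay of $P$.} Let $|t|=\cos\vartheta$ with $0<\vartheta\le\pi/2$, and put $y=(1-t^h)/\varepsilon$. Since $t^h\le e^{-\varepsilon y}$, we have $|t|^{k-aph}\le|t|^{k/2}\le e^{-2apy}$. Since $t^h\le e^{-h\vartheta^2/2}$, we have $t^h/(1-t^h)\le2/(h\vartheta^2)$. By \eqref{eq:F},
\begin{equation}\label{eq:decay}
|P(t)|\le\Big(\frac{t^h}{a^2y}\Big)^p\le\Big(\frac{8p}{ak\vartheta^2}\Big)^p\le\Big(\frac{\delta}{4\vartheta}\Big)^{2p}.
\end{equation}

\emph{Diagonal dominance.} Fix $i$ and let $\vartheta_j=\arccos|G_{ij}|$. For $\vartheta\ge\delta$, at most $(4\vartheta/\delta)^p$ indices $j$, including $j=i$, satisfy $\vartheta_j\le\vartheta$. If $p\ge\log N$, this holds because $N\le4^p$. If $p=D$, change signs so that all $G_{ij}\ge0$. The balls of radius $\delta/3$ about the relevant $\xi_j$ are then disjoint and lie in the ball of radius $\vartheta+\delta/3$ about $\x i$, and comparing volumes gives the count.

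Order the indices $j\ne i$ by increasing $\vartheta_j$. The $m$-th satisfies $m+1\le(4\vartheta_j/\delta)^p$, so $|P(G_{ij})|\le(m+1)^{-2}$ by \eqref{eq:decay}. As $\sum_{m\ge1}(m+1)^{-2}<\frac23$, Gershgorin's theorem gives
\begin{equation}\label{eq:dom}
\sum_{i,j}u_iu_jP(G_{ij})\ge\tfrac13|u|^2 .
\end{equation}

\emph{Comparison with $G^{\odot k}$.} Write $P(t)=\sum_{m=0}^{(a-1)p}w_mt^{k-mh}$. Factoring $F$ over its positive roots and using \eqref{eq:F}, we find
\[
\sum_m|w_m|\le F(-2/\varepsilon)^p\le(10D/p)^{(a-1)p}.
\]
All exponents in $P$ are at least $k/2$, so Lemma~\ref{lem:mono} gives $g(k-mh)\le(1+2D/k)^{mh/2}g(k)$. If $h=2$, then $(1+2D/k)^{h/2}\le1+D/(2p)$. Otherwise $h\le k/(2aD)$, and this factor is at most $e^{1/2}$. In both cases it is at most $2D/p$.

The left side of \eqref{eq:dom} equals $\sum_mw_mg(k-mh)$. It is therefore at most $(20D^2/p^2)^{(a-1)p}g(k)$, which proves the theorem.
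\end{proof}

For the opposite inequality, a single configuration has to serve all degrees at once.

\begin{proposition}\label{prop:upper}
Let $p\ge2$ be an integer, $0<\kappa\le1$, $0<\varepsilon\le1/66$ and $m=p/(66\varepsilon)$. There are $N\le\varepsilon^{-p}$ unit vectors $\eta_i\in\R^p$ such that the matrix $G_{ij}=1-\kappa^2+\kappa^2\,\eta_i\cdot\eta_j$ satisfies $|G_{ij}|\le\cos(\kappa\varepsilon)$ for $i\ne j$, and
\[
\lmin\Big(\sum_k\nu_kG^{\odot k}\Big)\le2\sum_{k>m}\nu_k\pi_k
\]
for every summable sequence $\nu_k\ge0$. Here $\pi_k\in[0,1]$ are numbers such that
\begin{equation}\label{eq:pi}
\pi_k\le\Big(\frac{ek\kappa^2}{m}\Big)^m\quad\text{for all }k,\qquad
\pi_k\le2e^{-m^2/(128k)}\quad\text{for }k\le\frac{m^2}{8p}.
\end{equation}
\end{proposition}

\begin{proof}
Take a maximal family of unit vectors with $|\eta_i\pm\eta_j|\ge\varepsilon$ for $i\ne j$. The $\varepsilon$-balls about the points $\pm\eta_i$ cover the sphere, so their projections cover the unit ball of $\R^{p-1}$. The family thus has at least $N=\lceil\frac12\varepsilon^{1-p}\rceil$ members, and we keep that many. For $i\ne j$ we have $|G_{ij}|\le1-\kappa^2\varepsilon^2/2\le\cos(\kappa\varepsilon)$.

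Let $P_j$ be the Gegenbauer polynomials of the sphere of $\R^p$, normalized by $P_j(1)=1$. The kernels $P_j(\eta\cdot\eta')$ are positive semi-definite, and
\[
tP_0=P_1,\qquad tP_j=\frac{j+p-2}{2j+p-2}P_{j+1}+\frac{j}{2j+p-2}P_{j-1}\quad(j\ge1).
\]
Let $J_k$ be the Markov chain, started at $0$, that stays in place with probability $1-\kappa^2$ and otherwise moves according to these coefficients. Then
\[
(1-\kappa^2+\kappa^2t)^k=\sum_j\Pp(J_k=j)P_j(t).
\]
Put $\pi_k=\Pp(J_k>m)$, which vanishes for $k\le m$.

Split $\sum_k\nu_kG^{\odot k}=A+A'$ into the parts with $j\le m$ and $j>m$. The rank of $A$ is at most the dimension of the polynomials of degree at most $m$ on the sphere, which is at most
\[
2\binom{\lfloor m\rfloor+p-1}{p-1}\le2\Big(\frac{3em}{p}\Big)^{p-1}\le2(8\varepsilon)^{1-p}\le\frac N2 .
\]
The matrix $A'$ is positive semi-definite with trace $N\sum_k\nu_k\pi_k$. Averaging its quadratic form over an orthonormal basis of $\ker A$ gives the eigenvalue bound.

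The number of moves of the chain in $k$ steps is binomial with mean $k\kappa^2$, so Chernoff's bound gives the first inequality in \eqref{eq:pi}.

For the second we may assume $m<k\le m^2/(8p)$, so that $m>8$. At states $j>m/2$ the drift is at most $p/m$, and over $k$ steps it contributes at most $m/8$. If $J_k>m$, then after its last entry into $(m/2,\infty)$ the chain rises by more than $m/2-1$. Its martingale part therefore rises by at least $m/4$, and reaches absolute value $m/8$ by time $k$. Each martingale increment lies in an interval of length $2$, so the maximal Azuma--Hoeffding inequality bounds the probability by $2e^{-(m/8)^2/(2k)}$.
\end{proof}

\section{The size of the NTK II: the general case}\label{sec:general}

For inputs of different norms the NTK is not a function of $G$. It still has an expansion in Hadamard powers of $G$, provided that the coefficients are allowed to be matrices.

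\begin{proposition}\label{prop:structure}
For every $L$ one has $\Theta^{(L)}_X=\sum_kB_k\odot G^{\odot k}$, with $B_k\succeq0$ and $(B_k)_{ii}=\nu_k(x_i)$. Consequently
\begin{equation}\label{eq:structure}
u^\intercal\Theta^{(L)}_Xu\ge\sum_iu_i^2\sum_k\nu_k(x_i)\,\lmin(G^{\odot k}).
\end{equation}
If all inputs have the same norm, then $\Theta^{(L)}_X=\sum_k\nu_kG^{\odot k}$.
\end{proposition}

\begin{proof}
Say that a matrix has an \emph{expansion} with series $F_1,\dots,F_N$ if it equals $\sum_kB_k\odot G^{\odot k}$ with $B_k\succeq0$, $\sum_k(B_k)_{ii}t^k=F_i(t)$ and $F_i(1)<\infty$. Such sums converge absolutely, because $2|(B_k)_{ij}|\le(B_k)_{ii}+(B_k)_{jj}$.

By the Schur product theorem, a Hadamard product of expansions is an expansion, and the series multiply. A countable sum of expansions is an expansion, and the series add, provided that their sums at $t=1$ are finite. A matrix $vv^\intercal$ has an expansion with the constant series $v_i^2$.

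The matrix $\Sigma^{(1)}_X$ has an expansion with series $q_1(x_i)t$. By \eqref{eq:mehler},
\[
\Sigma^{(\ell+1)}_X=\beta^2\mathbf 1\mathbf 1^\intercal+\sum_k(v_kv_k^\intercal)\odot(\Sigma^{(\ell)}_X)^{\odot k},\qquad
(v_k)_i=\frac{\gamma_k(\sigma,q_\ell(x_i))}{q_\ell(x_i)^{k/2}},
\]
and similarly for $\dot\Sigma^{(\ell+1)}_X$. By induction, the matrices in \eqref{eq:rec} have expansions with the series in \eqref{eq:series}. If all norms agree, each $B_k$ constructed in this way has constant entries.

Finally, $B_k\odot(G^{\odot k}-\lmin(G^{\odot k})I)\succeq0$, which gives \eqref{eq:structure}.
\end{proof}

\subsection{Arbitrary activations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Put $A=10\log(5d/p)\ge16$ and $\delta'=\delta/(72\sqrt{\log(5d/p)})$. Fix a real $a\in[1,1/\delta']$ and let $a'=1+\lfloor(a-1)/A\rfloor$, so that $a'\ge a/(2A)$. Every $k>p/(a\delta'^2)$ satisfies
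\[
k>\frac{512Ap}{a\delta^2}\ge\frac{128(p+1)}{a'\delta^2},\qquad
k>\frac p{\delta'}\ge p\max(a,16)\ge8a'p\ge4a'(p+1).
\]
Apply Theorem~\ref{thm:had} with $d+1$, $p+1$, $a'$ in place of $D$, $p$, $a$. Since $(d+1)/(p+1)\le d/p$, for these $k$ we obtain
\[
\lmin(G^{\odot k})\ge\tfrac13(5d/p)^{-4(a'-1)p}\ge\tfrac13e^{-(a-1)p}.
\]
The inner sum in \eqref{eq:structure} is therefore at least $\frac13e^{-(a-1)p}T_{x_i}(p/(a\delta'^2))$. Taking the supremum over $a$, separately for each $i$, proves (i) with $c=1/72$.

(ii) Let $C=1056$, $\delta_1=C\delta/\kappa\le1$, $\Lambda=\Lambda_x(p,\delta_1)$ and $K=p/\delta_1^2$. Apply Proposition~\ref{prop:upper} with $\varepsilon=\delta/\kappa$, so that $m=16p/\delta_1$ and $K=m^2/(256p)$. The inputs $x_i=|x|\eta_i\in\R^p\subset\R^d$ have the matrix $G$ of that proposition, and so they are $\delta$-separated. By Proposition~\ref{prop:structure},
\[
\lmin(\Theta^{(L)}_X)\le2\sum_{k>m}\nu_k(x)\pi_k .
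\]
The terms with $k>K$ add up to at most $T_x(K)\le\Lambda$.

For an integer $a\ge1$, consider the terms with $k>m$ and $K/(a+1)<k\le K/a$. By \eqref{eq:pi} they have $\pi_k\le2e^{-2ap}$. If $a+1\le1/\delta_1$, their weights $\nu_k(x)$ add up to at most $T_x(K/(a+1))\le e^{ap}\Lambda$. Otherwise they add up to at most
\[
T_x(m)\le T_x(p/\delta_1)\le e^{(1/\delta_1-1)p}\Lambda\le e^{ap}\Lambda .
\]
Since $p\ge2$, we conclude that $\lmin(\Theta^{(L)}_X)\le2\Lambda\big(1+2\sum_{a\ge1}e^{-ap}\big)\le3\Lambda$.
\end{proof}

\subsection{The usual activations}

In this subsection $\beta>0$ and $|x|\le1$. The variances $q_1,\dots,q_L$ then lie in a compact subset of $(0,\infty)$ that does not depend on $d$. All estimates are for large $n$ and are uniform for $q$ in such a set. We use the identity
\begin{equation}\label{eq:der}
\gamma_{k-1}(\dot\psi,q)=\sqrt{k/q}\;\gamma_k(\psi,q)
\end{equation}
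for locally absolutely continuous $\psi$.

\begin{lemma}\label{lem:E}
In the three cases of Corollary~\ref{cor:table} one has, respectively,
\[
E_n(\dot\sigma,q)^2\asymp n^{-s},\qquad -\log E_n(\dot\sigma,q)\asymp\sqrt n,\qquad -\log E_n(\dot\sigma,q)\asymp n .
\]
\end{lemma}

\begin{proof}
Write $\psi(z)=\dot\sigma(\sqrt qz)$, $\gamma_k=\gamma_k(\dot\sigma,q)$ and $A(t)=\sum_k\gamma_k^2t^k$.

(a) Let $t=1-h^2$ and let $\varphi_h$ be the density of $\mathcal N(0,h^2)$. Then $(\psi*\varphi_h)(\sqrt tz)=\sum_k\gamma_kt^{k/2}H_k(z)$. Differentiating $j$ times in $z$ gives
\[
A^{(j)}(t)=\E\big[(\psi*\varphi_h)^{(j)}(\sqrt tZ)^2\big].
\]
Fix an integer $j>s$ and split $\psi=\psi_0+\psi_1$ as in Definition~\ref{def:order}. As $h\to0$, the smooth part contributes $O(1)$ in norm. So does the part of $(\psi_1*\varphi_h)^{(j)}$ at distance more than $1$ from the support of $\psi_1$. On the remaining bounded set the Gaussian density is comparable to $1$. Plancherel's theorem therefore gives
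\[
A^{(j)}(1-h^2)\asymp\int\tau^{2j}e^{-h^2\tau^2}|\hat\psi_1(\tau)|^2d\tau\asymp h^{2s-2j}.
\]
With $h^2=1/n$ this reads
\[
\sum_k\gamma_k^2\,k(k-1)\cdots(k-j+1)(1-1/n)^{k-j}\asymp n^{j-s}.
\]
The terms with $n<k\le2n$ give $\sum_{n<k\le2n}\gamma_k^2\le Cn^{-s}$, hence $E_n^2\le Cn^{-s}$. It follows that the terms with $k\le\varepsilon n$ contribute at most $C(\varepsilon n)^{j-s}$, which is less than half of the sum for a small fixed $\varepsilon$. Every weight is at most $Cn^j$, so $E_{\varepsilon n}^2\ge cn^{-s}$.

(b) Here $\dot\sigma$ is meromorphic in $\mathbb C$, has a pole $z_0$, and is holomorphic with polynomial growth in a strip about $\R$. Cauchy's estimates give $A^{(j)}(1)=\E[\psi^{(j)}(Z)^2]\le C^{j+1}j!^2$. For $j\le n/2$ we have $E_n^2\le(2/n)^jA^{(j)}(1)$, and $j=\lfloor c\sqrt n\rfloor$ yields $E_n\le e^{-c'\sqrt n}$.

For the converse, fix a disc $U$ containing $z_0$ and $[-1,1]$ in its interior. Cauchy's estimate on $|t|=\sqrt k$, applied to $e^{zt-t^2/2}=\sum_kH_k(z)t^k/\sqrt{k!}$, gives $|H_k(z)|\le Ck^{1/4}e^{|z|\sqrt k}$ for $k\ge1$. Hence the best approximation $Q_n$ of $\dot\sigma$ of degree at most $n$ is bounded by $e^{C\sqrt n}$ on $U$.

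Let $\varpi$ be the monic polynomial that exactly cancels the poles of $\dot\sigma$ in $\overline U$. The function $\varpi\cdot(\dot\sigma-Q_n)$ is holomorphic and bounded by $e^{C\sqrt n}$ on $U$. Its value at $z_0$ is a non-zero number independent of $n$ and $q$. By the two-constants theorem in $U\setminus[-1,1]$, its maximum modulus on $[-1,1]$ is at least $e^{-C\sqrt n}$. Its derivative there is at most $e^{C\sqrt n}$, so its $L^2[-1,1]$ norm is at least $e^{-C'\sqrt n}$. The same kind of bound follows for $E_n$.

(c) After rescaling, either $\dot\sigma$ or $\ddot\sigma$ is a function $\phi(z)=\varpi(z)e^{-bz^2}$, with $b>0$ and $\varpi$ a non-zero even polynomial. Then
\[
\sum_k\gamma_k(\phi,1)\frac{t^k}{\sqrt{k!}}=\E\,\phi(t+Z)=\tilde\varpi(t)e^{-b't^2},\qquad b'=\frac b{1+2b}\in(0,\tfrac12),
\]
where $\tilde\varpi$ is even and has the same degree as $\varpi$. So the odd coefficients vanish, and $\gamma_{2j}(\phi,1)^2$ is $\binom{2j}{j}b'^{\,2j}$ times the square of a non-zero polynomial in $j$. Together with \eqref{eq:der}, this gives the claim.
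\end{proof}

These three rates are not affected by depth.

\begin{lemma}\label{lem:depth}
In each case of Lemma~\ref{lem:E}, and for each $L\ge2$, $T_x(n)$ satisfies the same two-sided estimate as $E_n(\dot\sigma,q)^2$.
\end{lemma}

\begin{proof}
By the \emph{tail} of a series we mean the sum of its coefficients of degree greater than $n$. The series $R_L$ dominates $R_2\dot S_3\cdots\dot S_L$ coefficientwise. Its tail is therefore at least the tail \eqref{eq:T2} of $R_2$, multiplied by $\prod_{\ell=3}^L\dot S_\ell(1)\ge c$. This proves the lower bounds.

In cases (b) and (c), let $\varrho=\frac12$ and $\varrho=1$ respectively. A series $F$ with non-negative coefficients has tail at most $Ce^{-cn^\varrho}$ if and only if $F^{(j)}(1)\le C'^{\,j+1}j!^{1/\varrho}$ for all $j$. One direction is a moment computation, and the other is the choice $j\approx cn^\varrho$ made above. The condition says that $F$ belongs to the Gevrey class of order $1/\varrho$ on $[0,1]$. That class is closed under products and composition, so \eqref{eq:series} and \eqref{eq:der} give the upper bound.

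In case (a), assume inductively that $S_\ell$ has tail $O(n^{-s-1})$. Let $Y_i$ be independent random variables with generating function $S_\ell/q_\ell$. They have a bounded mean $\bar y$. For fixed $M>s+1$, Chernoff's bound for the variables $\min(MY_i/n,1)$ gives
\[
\Pp(Y_1+\dots+Y_k>n)\le k\,\Pp(Y_1>n/M)+(ek\bar y/n)^M .
\]
Hence, for coefficients $w_k\ge0$, the tail of $\sum_kw_k(S_\ell/q_\ell)^k$ is at most
\[
\sum_{k>n}w_k+Cn^{-s-1}\sum_{k\le n}kw_k+Cn^{-M}\sum_{k\le n}k^Mw_k .
\]
For $w_k=\gamma_k(\dot\sigma,q_\ell)^2$ this is $O(n^{-s})$. For $w_k=\gamma_k(\sigma,q_\ell)^2$ it is $O(n^{-s-1})$, by \eqref{eq:der}. This closes the induction. Sums and products preserve tails of size $O(n^{-s})$, so $T_x(n)=O(n^{-s})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
(a) Theorem~\ref{thm:had} with $a=1$ and $p=\min(d+1,\lceil\log N\rceil)$, combined with \eqref{eq:structure}, gives
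\[
\lmin(\Theta^{(L)}_X)\ge\tfrac13\min_iT_{x_i}(128p/\delta^2)\ge c(\delta^2/p)^s .
\]
For the upper bound, fix an integer $M>s$ and apply Proposition~\ref{prop:upper} with
\[
\varepsilon=\frac1{66M},\qquad\kappa=\frac\delta\varepsilon,\qquad
p=\min\Big(d,\Big\lfloor\frac{\log N}{\log(66M)}\Big\rfloor\Big).
\]
Place the points on the sphere whose radius corresponds to $\kappa$. This sphere lies in the unit ball when $\delta$ is small. Since $m=Mp\ge M$, \eqref{eq:pi} gives $\pi_k\le\min(1,(k/K)^M)$ with $K=m/(e\kappa^2)\asymp p/\delta^2$. By Lemma~\ref{lem:depth}, $\sum_k\nu_k\pi_k\le CK^{-s}$.

(b) and (c). With $\varrho$ as above, Lemma~\ref{lem:depth} gives
\[
-\log\Lambda_x(d,\delta)\asymp\min_{1\le a\le1/\delta}\Big[(a-1)d+\Big(\frac d{a\delta^2}\Big)^{\varrho}\Big].
\]
For $\varrho=1$ the second term is at least $d/\delta$, and $a=1/\delta$ attains this order. For $\varrho=\frac12$ the bracket is at least $c\sqrt d/\delta$ when $a\le2$, and at least $c(d/\delta)^{2/3}$ when $a\ge2$. The choice $a=\max(1,(d\delta^2)^{-1/3})$ attains the smaller of these two orders. Now apply Theorem~\ref{thm:main} with $p=d$, taking $|x|=1$ in part (ii).
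\end{proof}

\section{The size of the NTK III: every data set}\label{sec:matern}

We now prove Theorem~\ref{thm:matern}. Constants may depend on $\sigma,\beta,L,B$. For kernels, $K\preceq K'$ means that $K_X\preceq K'_X$ for all finite $X\subset B$. Let $r=s+d/2$, and for $\mu=\sum_iu_i\delta_{x_i}$ put
\[
K[\mu]=u^\intercal K_Xu,\qquad\|\mu\|_t^2=\int|\hat\mu(\zeta)|^2(1+|\zeta|^2)^t\,d\zeta .
\]
Thus $\mathcal M[\mu]=\|\mu\|_{-r}^2$.

\subsection{The upper bound}

Fix a closed ball $B'$ containing $B$ in its interior. For $t>0$, let $\mathcal S^t$ be the class of functions on $B'\times B'$ that can be written as $K=\sum_{j\ge0}K_j$, with $K_j$ smooth and
\begin{equation}\label{eq:class}
|\partial^\alpha K_j(x,y)|\le C_\alpha\,2^{-jt}\,2^{j|\alpha|}(1+2^j|x-y|)^{-d-1}\qquad\text{for all }\alpha .
\end{equation}

\begin{lemma}\label{lem:class}
If $K\in\mathcal S^{2s}$, then $|K[\mu]|\le C\|\mu\|_{-r}^2$.
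\end{lemma}

\begin{proof}
Multiply $K_j$ by a fixed cutoff equal to $1$ on $B\times B$, so that \eqref{eq:class} holds on all of $\R^d\times\R^d$. Take an integer $n$ with $4n>2s+d$, and let $A_j=(1-4^{-j}\Delta)^n$ and $g_j=A_j^{-1}\mu\in L^2$. Then
\[
K_j[\mu]=\iint(A_{j,x}A_{j,y}K_j)(x,y)\,g_j(x)g_j(y)\,dx\,dy .
\]
By \eqref{eq:class} and Schur's test, $|K_j[\mu]|\le C2^{-j(2s+d)}\|g_j\|_{L^2}^2$. Now sum over $j$, using
\[
\sum_j2^{-j(2s+d)}(1+4^{-j}|\zeta|^2)^{-2n}\le C(1+|\zeta|^2)^{-r}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:corr}
The correlation $\rho_\ell(x,y)=\Sigma^{(\ell)}(x,y)/\sqrt{q_\ell(x)q_\ell(y)}$ satisfies $1-|\rho_\ell(x,y)|\ge c|x-y|^2$ on $B'\times B'$.
\end{lemma}

\begin{proof}
For $\ell=1$ this follows from \eqref{eq:angle}. Let $q=q_{\ell+1}(x)$ and $v=\operatorname{Var}\sigma(\sqrt{q_\ell(x)}Z)$, and let $q',v'$ be the same quantities at $y$. Since $\sigma$ is not constant, $v,v'\ge c$. Separating the term $k=0$ in \eqref{eq:mehler} and using Cauchy--Schwarz,
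\[
|\Sigma^{(\ell+1)}(x,y)|\le\sqrt{(q-v)(q'-v')}+|\rho_\ell|\sqrt{vv'}\le\sqrt{qq'}-(1-|\rho_\ell|)\sqrt{vv'} .
\]
Hence $1-|\rho_{\ell+1}|\ge c(1-|\rho_\ell|)$.
\end{proof}

\begin{proposition}[Passing through a layer]\label{prop:layer}
If $\Sigma^{(\ell)}\in\mathcal S^{2s+2}$, then $\Sigma^{(\ell+1)}\in\mathcal S^{2s+2}$ and $\dot\Sigma^{(\ell+1)}\in\mathcal S^{2s}$.
\end{proposition}

\begin{proof}
Write $\Sigma=\Sigma^{(\ell)}=\sum_j\Sigma_j$ as in \eqref{eq:class}, and let $\Sigma_{\le i}=\sum_{j\le i}\Sigma_j$. Let $f$ be a centered Gaussian process with covariance $\Sigma$. Its variance $q=q_\ell\ge\beta^2$ is a smooth function of $x$, because $v\mapsto\E\sigma(\sqrt vZ)^2$ is smooth on $(0,\infty)$.

Let $(\psi,t)$ be either $(\sigma,2s+2)$ or $(\dot\sigma,2s)$, and split $\psi=\psi_0+\psi_1$ as in Definition~\ref{def:order}. In both cases $\int_{|\tau|>m}|\hat\psi_1|^2\le Cm^{-t}$. We must show that $\E[\psi(f(x))\psi(f(y))]$ belongs to $\mathcal S^t$.

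\emph{Terms with a smooth factor.} By symmetry it suffices to treat $\E[\psi_0(f(x))\phi(f(y))]$ with $\phi\in\{\psi_0,\psi_1\}$. Conditioning on $f(y)$, this equals
\[
\int\phi(z)\,\E\big[\psi_0(\omega z+\sqrt vZ)\big]\,\frac{e^{-z^2/(2q(y))}}{\sqrt{2\pi q(y)}}\,dz,\qquad
\omega=\frac{\Sigma(x,y)}{q(y)},\quad v=q(x)-\frac{\Sigma(x,y)^2}{q(y)} .
\]
By the heat equation, the integral is a smooth function of $(q(y),\omega,v)$ up to $v=0$, and so it extends smoothly to $v<0$. The term is therefore $\Phi(x,y,\Sigma(x,y))$ for some $\Phi$ that is smooth on $B'\times B'\times\R$. Now
\[
\Phi(x,y,\Sigma)=\Phi(x,y,\Sigma_0)+\sum_{i\ge1}\Sigma_i\int_0^1\partial_3\Phi(x,y,\Sigma_{\le i-1}+\theta\Sigma_i)\,d\theta .
\]
The derivatives $\partial^\alpha$ of the $i$-th integral are $O(2^{i|\alpha|})$. So the sum belongs to $\mathcal S^{2s+2}\subset\mathcal S^t$.

\emph{The term with two rough factors.} Fourier inversion gives
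\begin{equation}\label{eq:fourier}
\E[\psi_1(f(x))\psi_1(f(y))]=\frac1{4\pi^2}\iint\hat\psi_1(\tau)\overline{\hat\psi_1(\tau')}\,e^{-Q/2}\,d\tau\,d\tau',
\end{equation}
where
\[
Q=\E(\tau f(x)-\tau'f(y))^2=\tau^2q(x)+\tau'^2q(y)-2\tau\tau'\Sigma(x,y).
\]
Since $\Sigma-\beta^2$ is positive semi-definite, $Q\ge\beta^2(\tau-\tau')^2$. In particular both sides of \eqref{eq:fourier} are continuous in $\psi_1\in L^2$, which justifies the formula by density.

Let $j=j(\tau,\tau')\ge0$ be the least integer with $|\tau|,|\tau'|\le2^j$. We also have $Q\ge(1-|\rho_\ell|)(\tau^2q(x)+\tau'^2q(y))$, so Lemma~\ref{lem:corr} gives
\begin{equation}\label{eq:Q}
Q\ge c(\tau-\tau')^2+c\,4^j|x-y|^2-C .
\end{equation}
As $\Sigma\in\mathcal S^{2s+2}$ is of class $C^2$, the map $x\mapsto f(x)$ is Lipschitz in mean square. Thus $\sqrt Q$ is $C2^j$-Lipschitz in $(x,y)$, and $|\nabla Q|\le C2^j\sqrt Q$.

For $i\ge j$, let $Q_i$ be obtained from $Q$ by replacing $\Sigma(x,y)$ with $\Sigma_{\le i}(x,y)$, leaving $q$ unchanged. By \eqref{eq:class},
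\[
|Q_i-Q|\le C,\qquad|\nabla(Q_i-Q)|\le C2^j,\qquad|\partial^\alpha Q_i|\le C_\alpha2^{i|\alpha|}\quad(|\alpha|\ge2).
\]
The chain rule then gives
\begin{equation}\label{eq:exp}
|\partial^\alpha e^{-Q_i/2}|\le C_\alpha2^{i|\alpha|}e^{-Q/4}.
\end{equation}
For $i>j$ the same bound holds with $Q_i$ replaced by any convex combination of $Q_{i-1}$ and $Q_i$.

Insert the identity
\[
e^{-Q/2}=e^{-Q_j/2}+\sum_{i>j}\tau\tau'\,\Sigma_i\int_0^1e^{-(\theta Q_i+(1-\theta)Q_{i-1})/2}\,d\theta
\]
into \eqref{eq:fourier}. Assign the first term to the scale $j$, and each other term to its scale $i$. Let
\[
I_j=\iint_{j(\tau,\tau')=j}|\hat\psi_1(\tau)\hat\psi_1(\tau')|\,e^{-c(\tau-\tau')^2/4}\,d\tau\,d\tau' .
\]
For $j\ge1$, on the domain of integration either both $|\tau|,|\tau'|\ge2^{j-2}$, or $|\tau-\tau'|\ge2^{j-2}$. Young's inequality therefore gives $I_j\le C2^{-jt}$.

By \eqref{eq:Q} and \eqref{eq:exp}, the piece at scale $i$ satisfies \eqref{eq:class} with the factor $2^{-it}$ replaced by
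\[
I_i+2^{-i(2s+2)}\sum_{j<i}4^jI_j .
\]
The last sum is bounded if $t=2s+2$, and it is $O(4^i)$ if $t=2s$. In both cases the expression is $O(2^{-it})$.
\end{proof}

Since $\Sigma^{(1)}$ is smooth, Proposition~\ref{prop:layer} and Lemma~\ref{lem:class} show that every $\Sigma^{(\ell)}$ and every $\dot\Sigma^{(\ell)}$ is $\preceq C\mathcal M$. The pointwise square satisfies $\mathcal M^2\preceq C\mathcal M$, because $w=(1+|\zeta|^2)^{-r}$ satisfies $w*w\le Cw$. By the Schur product theorem, every finite product of these kernels is $\preceq C\mathcal M$. The recursion \eqref{eq:rec} now gives $\Theta^{(L)}\preceq C\mathcal M$.

\subsection{The lower bound}

\begin{proposition}\label{prop:first}
One has $\dot\Sigma^{(2)}\succeq c\,\mathcal M$.
\end{proposition}

\begin{proof}
Let $V_\mu(w,b)=\sum_iu_i\dot\sigma(w\cdot x_i+b)$. The Gaussian density is bounded below on compact sets, so $\dot\Sigma^{(2)}[\mu]$ controls the squared $L^2$ norm of $V_\mu$ on each of them. Use the set $|w|\le1$, $|b|\le b_0$. Here $b_0$ is so large that $\dot\sigma_1(w\cdot x+b)=0$ whenever $x\in B$, $|w|\le1$ and $|b|>b_0$.

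The contribution of $\dot\sigma_0$ to $V_\mu$ is $O(\|\mu\|_{-r-1})$ on this set. By Plancherel's theorem in $b$, the squared norm of the contribution of $\dot\sigma_1$ is a constant multiple of
\[
\int_{|w|\le1}\int|\widehat{\dot\sigma_1}(\tau)|^2|\hat\mu(\tau w)|^2\,d\tau\,dw
=\int|\hat\mu(\zeta)|^2\int_{|\tau|\ge|\zeta|}\frac{|\widehat{\dot\sigma_1}(\tau)|^2}{|\tau|^d}\,d\tau\,d\zeta\ \ge\ c\|\mu\|_{-r}^2 .
\]
The inequality holds because, for a large fixed $A$, Definition~\ref{def:order} gives $\int_{m<|\tau|<Am}|\widehat{\dot\sigma_1}|^2\ge cm^{-2s}$ for all $m\ge1$. Hence
\begin{equation}\label{eq:garding}
\|\mu\|_{-r}^2\le C\,\dot\Sigma^{(2)}[\mu]+C\|\mu\|_{-r-1}^2 .
\end{equation}

Suppose that the proposition fails. Then there are $\mu_n$ with $\|\mu_n\|_{-r}=1$ and $\dot\Sigma^{(2)}[\mu_n]\to0$. By Rellich's theorem, a subsequence converges in $H^{-r-1}$ to a distribution $\mu$ supported in $B$. By \eqref{eq:garding}, $\mu\ne0$.

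We conclude with the mollification argument of \cite{LLPS}. Let $\psi=\dot\sigma*\eta$ with $\eta\in C_c^\infty(\R)$. Since $V_{\mu_n}\to0$ in $L^2_{\rm loc}$, we have $\langle\mu,\psi(w\cdot x+b)\rangle=0$ for all $w,b$. Differentiating in $w$ at $w=0$ gives
\[
\psi^{(|\alpha|)}(b)\,\langle\mu,x^\alpha\rangle=0\qquad\text{for all }\alpha\text{ and }b .
\]
As $\dot\sigma$ is not a polynomial, $\eta$ and $b$ can be chosen so that the first factor is non-zero. All moments of the compactly supported distribution $\mu$ therefore vanish. So $\mu=0$, a contradiction.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:matern}]
Let $\Pi=\dot\Sigma^{(3)}\cdots\dot\Sigma^{(L)}$, with $\Pi=1$ if $L=2$. By \eqref{eq:rec} and Proposition~\ref{prop:first},
\[
\Theta^{(L)}\succeq\beta^2\,\dot\Sigma^{(2)}\,\Pi\succeq c\,\mathcal M\,\Pi .
\]
The kernel $\Pi$ is continuous and has a positive diagonal. By compactness, finitely many functions $g_j=\Pi(\cdot,y_j)$, with $y_j\in B$, have no common zero in $B$. Cauchy--Schwarz gives $g_j(x)g_j(y)\preceq C\,\Pi(x,y)$, and so
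\[
\Theta^{(L)}[\mu]\ge c\sum_j\|g_j\mu\|_{-r}^2 .
\]
We proved above that $\Pi\preceq C\mathcal M$. Hence each $g_j$ lies in the reproducing kernel Hilbert space of $\mathcal M$, which is $H^r(B)$.

Since $r>d/2$, this space is an algebra that contains the reciprocals of its nowhere vanishing elements. The functions $h_j=g_j/\sum_ig_i^2$ therefore lie in $H^r(B)$, and by duality multiplication by $h_j$ is bounded for $\|\cdot\|_{-r}$. Writing $\mu=\sum_jh_jg_j\mu$, we obtain $\|\mu\|_{-r}\le C\sum_j\|g_j\mu\|_{-r}$. Thus $\Theta^{(L)}\succeq c\,\mathcal M$.
\end{proof}

\end{document}
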